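\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\td}{\mathbb{T}^d}
\newcommand{\prd}{\mathscr{P}_2(\mathbb{R}^d)}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\bX}{\mathbb{X}}

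\title{Exactly optimal feedback strategies in the Wasserstein space and absolute continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For optimal control of the nonlocal continuity equation, Averboukh and Volkov proposed a family of feedback strategies that are optimal up to a prescribed precision. We determine when this family can be replaced by one strategy whose loss vanishes with the sampling step. We consider problems whose dynamics and costs are integrals of Lipschitz kernels, with spatial gradients depending on time and control continuously in $L^1_{\mathrm{loc}}$. Let $D$ be a bounded subset of the Wasserstein space, and let $D^+$ consist of the translates of its elements by vectors of length at most one. Every such problem has a strategy that is uniformly optimal on $D^+$ if and only if the elements of $D$ have uniformly integrable densities. If uniformity is not required, the criterion is absolute continuity of each element of $D$. Necessity is shown by examples in which the control translates the measure along a line and the terminal cost is linear. They apply to all strategies, measurable or not. The existence statement fails for terminal kernels that are only H\"older continuous.

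\medskip\noindent\textbf{MSC:} 49N35, 49J52, 49Q22, 28A75, 93C57.
\end{abstract}

\section{Introduction}

\paragraph{Overview of the main results.}
We study feedback strategies for the problem
\begin{equation}\label{eq:cost}
\text{minimize }\int_s^T L(t,m_t,u(t))\,dt+G(m_T)
\end{equation}
subject to
\begin{equation}\label{eq:dyn}
\partial_t m_t+\dv\big(f(t,x,m_t,u(t))m_t\big)=0,\qquad u(t)\in U,\qquad m_s=\mu\in\prd .
\end{equation}
A strategy is any function of the current time and measure. It is evaluated at the nodes of a partition of $[s,T]$, and each value is held until the next node. Its loss is the resulting cost minus the value function.

Averboukh and Volkov \cite[Section 6]{AV} construct strategies for this problem by proximal aiming. Their theorem asserts that, for a bounded set of initial measures and a precision $\eta>0$, a suitable member of the family has loss at most $\eta$ on the whole set, provided the steps lie between two given bounds. The strategy depends on $\eta$. We ask how far this dependence can be removed. Is there \emph{one} strategy whose loss tends to zero with the step, and is the convergence uniform on bounded sets?

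We answer both questions for the usual models of pairwise interaction:
\begin{equation}\label{eq:kernels}
\begin{gathered}
f(t,x,m,u)=\int K(t,x,y,u)\,m(dy),\\
L(t,m,u)=\iint \ell(t,x,y,u)\,m(dx)m(dy),\qquad G(m)=\iint g(x,y)\,m(dx)m(dy).
\end{gathered}
\end{equation}
The kernels are Lipschitz in $(x,y)$, and their gradients in $(x,y)$ depend on $(t,u)$ continuously in $L^1_{\mathrm{loc}}$. We call these \emph{kernel problems}. The condition on the gradients is automatic for autonomous problems with finitely many controls, and for autonomous problems that are affine in a finite-dimensional control.

For $D\subset\prd$, let $D^+$ be the set of translates of elements of $D$ by vectors of length at most one. Our main result, Theorem~\ref{th:main}, is the following.
\begin{itemize}
\item If $D$ is bounded, then every kernel problem has a strategy that is uniformly optimal on $D^+$ if and only if $D$ is uniformly absolutely continuous with respect to the Lebesgue measure.
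\item For arbitrary $D$, every kernel problem has a strategy that is optimal at each position with measure in $D^+$ if and only if each element of $D$ is absolutely continuous.
\end{itemize}
For instance, the family of strategies can always be replaced by a single one on a bounded set of measures with uniformly bounded densities. In general it cannot be replaced on the translates of a measure with a nonzero singular part, whatever that part is. On a ball of $\prd$, uniform optimality is in general impossible even if only smooth densities are admitted.

Sufficiency is proved with a strategy that depends only on the problem (Theorem~\ref{th:exist}). It aims along the derivative of the cost of an optimal relaxed control, and it involves no regularization. The point is that this derivative is continuous along uniformly absolutely continuous sequences, although the kernels are not of class $C^1$.

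For necessity we take $f=ue$ and $L=tu$, where $e$ is a coordinate vector and $U$ is $\{0,1\}$ or $[0,1]$. If $D$ is not uniformly absolutely continuous, we construct a small linear terminal cost that decreases steeply at closely spaced translates of suitable measures from $D$. An exactly optimal strategy has to start moving at each of these translates. By choosing the nodes, one joins these short moves into a long and expensive one (Theorem~\ref{th:lower}). For $U=\{0,1\}$, the failure occurs already for partitions whose ratio of longest to shortest step tends to one.

The class of problems cannot be enlarged in two natural directions. Existence for absolutely continuous measures fails if the terminal kernel has a modulus of continuity weaker than Lipschitz. It also fails if $G$ is a general Lipschitz function on $\prd$ (Proposition~\ref{prop:sharp}).

\paragraph{Related works.}
We use the notion of strategy due to Krasovskii and Subbotin \cite{KS}. Subbotina \cite{Sub83} showed that a differential game may have no strategy that is optimal for all initial positions. Strategies that serve many initial positions up to a prescribed precision were obtained by proximal aiming in \cite{CLS,NS} and by patchy feedbacks in \cite{BP}. Exactly optimal feedbacks for finite-dimensional control problems were studied under regularity assumptions in \cite{Ber,CF,Sub06}. The rule that we use, minimizing the Hamiltonian at a supergradient of the value function, comes from this smooth theory.

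In the Wasserstein space, Bonnet and Frankowska \cite{BF1,BF2} proved semiconcavity of the value function for regular data, and described optimal trajectories as solutions of a set-valued closed-loop inclusion. That description does not concern sampled motions. For sampled motions and nonsmooth data, the closest work known to us is \cite{AV}.

Differentiability in measure of flows of nonsmooth vector fields is a known phenomenon; see Le Bris and Lions \cite{LBL}. Our terminal cost is built with tools developed for the converse of Rademacher's theorem. Lemma~\ref{lm:widthfn} is a variant of the width function of Alberti, Cs\"ornyei and Preiss \cite{ACP}; see also Alberti and Marchese \cite{AM}. The minimax argument in Lemma~\ref{lm:thin} goes back to Rainwater \cite{Rai}. Lemma~\ref{lm:entropy} is a uniform version of a special case of a theorem of De Philippis and Rindler \cite[Corollary 1.12]{DPR}, and quantitative results in the plane are due to Bate and Orponen \cite{BO}. We prove it by heat flow, a device applied to transversal families of tubes by Bennett, Carbery and Tao \cite{BCT}. These three lemmas serve as tools. We include their proofs and claim no priority for them.

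\paragraph{Structure of the paper.}
Section~\ref{sect:notation} fixes the notation. Section~\ref{sect:geometry} constructs the terminal cost and uses no control theory. Section~\ref{sect:control} states the assumptions and defines optimal strategies. The optimal strategy for absolutely continuous measures is constructed in Section~\ref{sect:exist}. Section~\ref{sect:lower} contains the lower bound of the loss and the main theorem. A stability lemma for trajectories is proved in the Appendix.

\section{General notation}\label{sect:notation}
\begin{itemize}
\item $e_1,\dots,e_d$ is the standard basis of $\rd$, and $\td=\rd/\mathbb{Z}^d$. The Lebesgue measure on a Euclidean space or on $\td$ is denoted by $\lambda$. Absolute continuity always refers to $\lambda$.
\item $\Phi\sharp m$ is the image of a measure $m$ under a map $\Phi$, and $\ind_E$ is the indicator of a set $E$. The positive part of a signed measure $m$ is $(m)_+$. The greatest common lower bound of two measures is $m_1\wedge m_2$.
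\item $\prd$ is the space of probabilities with finite second moment, with the Wasserstein metric $W_2$. A set is bounded in $\prd$ exactly when its second moments are bounded. Such a set is tight.
\item For $p,v\in L^2(\mu;\rd)$, we put $\langle p,v\rangle_\mu\triangleq\int p\cdot v\,d\mu$.
\item For $D\subset\prd$, we put $D^+\triangleq\{(\Id+z)\sharp\mu:\ \mu\in D,\ z\in\rd,\ |z|\le1\}$.
\item A set $D$ of probabilities is \emph{uniformly absolutely continuous} (u.a.c.) if
\begin{equation}\label{eq:uac}
\lim_{\delta\downarrow0}\ \sup\{\mu(F):\ \mu\in D,\ F\text{ Borel},\ \lambda(F)\le\delta\}=0 .
\end{equation}
A singleton is u.a.c.\ if and only if its element is absolutely continuous. By outer regularity it suffices to test open sets $F$, so the narrow closure of a u.a.c.\ set is u.a.c. The images of the elements of a u.a.c.\ set under bijections whose inverses have a common Lipschitz constant also form a u.a.c.\ set.
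\end{itemize}

\section{Uniform absolute continuity and Lipschitz functions}\label{sect:geometry}
In this section $\theta\triangleq1/(2d)$, and $C_d$ denotes constants depending only on $d$.

\subsection{Measures carried by divergence-free fields}
For $i=1,\dots,d$, let $\mathcal N_i$ be the set of probabilities $\nu$ on $\td$ for which there is an $\rd$-valued measure $V$ with
\begin{equation}\label{eq:Ni}
\dv V=0,\qquad |V-e_i\nu|\le\theta\nu .
\end{equation}
The equation holds in the sense of distributions, and $|\cdot|$ is the total variation measure. Both conditions are convex and pass to weak$^*$ limits. Hence $\mathcal N_i$ is convex and narrowly compact.

\begin{lemma}\label{lm:entropy}
Let $\nu_i\in\mathcal N_i$ for $i=1,\dots,d$, and put $\nu\triangleq\nu_1\wedge\dots\wedge\nu_d$. Then, for every Borel set $F\subset\td$ and every $\Lambda>0$,
\[
\nu(F)\le d\Lambda\,\lambda(F)+\frac{C_d}{\log(1+\Lambda)} .
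\]
\end{lemma}

\begin{proof}
Let $V_i$ correspond to $\nu_i$ in \eqref{eq:Ni}, and write $\mathcal H\triangleq\partial_t-\dv\nabla$. Denote by $\rho_i$ and $\rho_iv_i$ the solutions of the heat equation on $\td$ with initial data $\nu_i$ and $V_i$. For $t>0$ they are smooth, and
\[
\rho_i>0,\qquad |v_i-e_i|\le\theta,\qquad \dv(\rho_iv_i)=0 .
\]
Put
\[
a_i\triangleq\nabla\log\rho_i,\qquad \bar a\triangleq\frac1d\sum_i a_i,\qquad
b\triangleq\prod_i\rho_i^{1/d},\qquad h\triangleq\Big(\sum_i\rho_i^{-1}\Big)^{-1}.
\]
Direct differentiation gives
\[
\mathcal H(\rho_i|v_i|^2)=-2\rho_i|\nabla v_i|^2,\qquad
\mathcal Hb=\frac bd\sum_i|a_i-\bar a|^2 .
\]
At every time, $0\le\int\rho_i|v_i|^2dx\le4$ and $0\le\int b\,dx\le1$. Therefore
\begin{equation}\label{eq:dissip}
\int_0^\infty\!\!\int_{\td}\rho_i|\nabla v_i|^2\,dx\,dt\le2,\qquad
\int_0^\infty\!\!\int_{\td}b\sum_i|a_i-\bar a|^2\,dx\,dt\le d .
\end{equation}

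The equation $\dv(\rho_iv_i)=0$ reads $v_i\cdot a_i=-\dv v_i$. Hence
\[
|e_i\cdot\bar a|\le\theta|\bar a|+|\dv v_i|+2|a_i-\bar a| .
\]
We sum over $i$ and use $d\theta=1/2$ to obtain $|\bar a|\le2\sum_i(|\dv v_i|+2|a_i-\bar a|)$. Since $h\le\min_i\rho_i\le b$, estimates \eqref{eq:dissip} yield
\begin{equation}\label{eq:fisher}
\int_0^\infty\!\!\int_{\td}h\sum_i|a_i|^2\,dx\,dt\le C_d .
\end{equation}

The function $h$ is a concave function of $(\rho_1,\dots,\rho_d)$, so $\mathcal Hh\ge0$. Moreover, $\nabla h=h\sum_i(h/\rho_i)a_i$ and $\sum_ih/\rho_i=1$, so $|\nabla h|^2\le h^2\sum_i|a_i|^2$. For the increasing function $\phi(r)\triangleq(1+r)\log(1+r)$ we get
\[
\frac{d}{dt}\int_{\td}\phi(h)\,dx\ge-\int_{\td}\frac{|\nabla h|^2}{1+h}\,dx\ge-\int_{\td}h\sum_i|a_i|^2\,dx .
\]
As $t\to\infty$, $h$ tends to $1/d$ uniformly. By \eqref{eq:fisher}, $\int\phi(h)\,dx\le C_d$ for every $t>0$. Consequently,
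\[
\int_Fh\,dx\le\Lambda\lambda(F)+\frac{C_d}{\log(1+\Lambda)} .
\]
The solution of the heat equation with initial datum $\nu$ does not exceed $\min_i\rho_i\le d\,h$, and it converges narrowly to $\nu$ as $t\downarrow0$. This proves the claim for open $F$. Outer regularity of $\lambda$ extends it to Borel sets.
\end{proof}

\subsection{Sets of small width}
Let $\Gamma_i$ be the set of curves $\gamma(r)=re_i+\beta(r)$, $r\in\R$, where $\beta:\R\to e_i^\perp$ is $\theta$-Lipschitz. The \emph{width} of an open set $E\subset\rd$ in the direction $e_i$ is
\[
w_i(E)\triangleq\sup_{\gamma\in\Gamma_i}\lambda\{r\in\R:\ \gamma(r)\in E\}.
\]
It is translation invariant and countably subadditive.

\begin{lemma}\label{lm:thin}
Let $D\subset\prd$ be bounded and not u.a.c. Then there are an index $i$ and $\sigma>0$ with the following property. For every $\kappa>0$, there are $\mu\in D$ and an open set $E$ such that $\mu(E)>\sigma$ and $w_i(E)\le\kappa$.
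\end{lemma}

\begin{proof}
Assume the contrary and fix $\sigma>0$. There is $\kappa>0$ such that, for all $i$, all $\mu\in D$ and all open $E$,
\begin{equation}\label{eq:contrary}
w_i(E)\le\kappa\quad\Longrightarrow\quad\mu(E)\le\sigma .
\end{equation}
We show that the limit in \eqref{eq:uac} is at most $(2d+1)\sigma$. As $\sigma$ is arbitrary, this is a contradiction.

Choose an open cube $Q$ centered at the origin with $\mu(Q)\ge1-\sigma$ for all $\mu\in D$. A dilation multiplies all widths by a constant and does not change the limit in \eqref{eq:uac}. After changing $\kappa$, we may thus assume that $Q=(-1/4,1/4)^d$. We regard $Q$ as a subset of $\td$.

Given $\gamma\in\Gamma_i$, restrict $\beta$ to $[-1/4,1/4]$, reflect it about $r=1/4$, and extend it with period one. This gives a closed curve $\tilde\gamma$ on $\td$. The image under $\tilde\gamma$ of the Lebesgue measure on a period belongs to $\mathcal N_i$; the corresponding $V$ is the image of $\tilde\gamma'(r)\,dr$. Therefore
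\begin{equation}\label{eq:widthN}
w_i(E)\le\sup_{\nu\in\mathcal N_i}\nu(E)\qquad\text{for every open }E\subset Q .
\end{equation}

Let $\mu\in D$, let $\mu'$ be its restriction to $Q$, and put $M\triangleq(\sigma\kappa)^{-1}$. We claim that, for every continuous $\phi:\td\to[0,1]$,
\begin{equation}\label{eq:maxmin}
\min_{\nu\in\mathcal N_i}\int\phi\,d(\mu'-M\nu)\le2\sigma .
\end{equation}
This is clear if $\int\phi\,d\nu\ge1/M$ for some $\nu\in\mathcal N_i$. Otherwise, by \eqref{eq:widthN} and Markov's inequality, the set $E=\{x\in Q:\phi(x)>\sigma\}$ has $w_i(E)\le\kappa$. Then \eqref{eq:contrary} gives $\int\phi\,d\mu'\le\sigma+\mu(E)\le2\sigma$.

The integral in \eqref{eq:maxmin} is affine and continuous in each of $\phi$ and $\nu$. Both variables range over convex sets, and $\mathcal N_i$ is compact. By the minimax theorem \cite{Sion}, the minimum over $\nu$ and the supremum over $\phi$ can be interchanged. So there is $\nu_i\in\mathcal N_i$ with $(\mu'-M\nu_i)_+(\td)\le2\sigma$. Now
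\[
\mu'\le M(\nu_1\wedge\dots\wedge\nu_d)+\sum_i(\mu'-M\nu_i)_+ .
\]
By Lemma~\ref{lm:entropy}, for every Borel set $F\subset\rd$ and every $\Lambda>0$,
\[
\mu(F)\le(2d+1)\sigma+M\Big(d\Lambda\,\lambda(F)+\frac{C_d}{\log(1+\Lambda)}\Big).
\]
The right-hand side does not depend on $\mu$. It remains to let $\lambda(F)\to0$ and then $\Lambda\to\infty$.
\end{proof}

\begin{lemma}\label{lm:widthfn}
Let $E$ be open with $w_i(E)<\infty$. There is a Lipschitz function $\chi:\rd\to[0,w_i(E)]$ such that
\[
\chi(x+ae_i)-\chi(x)\ge\int_0^a\ind_E(x+re_i)\,dr\qquad\text{for all }x\in\rd,\ a\ge0 .
\]
\end{lemma}

\begin{proof}
Write $x=x_ie_i+x'$ with $x'\perp e_i$. For $\gamma(r)=re_i+\beta(r)$ in $\Gamma_i$, put
\[
\chi_\gamma(x)\triangleq\int_{-\infty}^{x_i}\ind_E(\gamma(r))\,dr-\theta^{-1}|x'-\beta(x_i)|,\qquad
\chi\triangleq\sup_{\gamma\in\Gamma_i}\chi_\gamma .
\]
Each $\chi_\gamma$ is $(2+\theta^{-1})$-Lipschitz and does not exceed $w_i(E)$. The same is then true of $\chi$. The line through $x$ in the direction $e_i$ shows that $\chi(x)\ge0$.

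Fix $x$ and $\gamma$, and put $a_0\triangleq\theta^{-1}|x'-\beta(x_i)|$. Modify $\beta$ for $r>x_i$ so that it moves straight to $x'$ with speed $\theta$ and then stays there. Let $\tilde\gamma$ be the resulting curve. The function $a\mapsto\chi_{\tilde\gamma}(x+ae_i)$ equals $\chi_\gamma(x)$ at $a=0$. Almost everywhere, its derivative is at least $1$ on $(0,a_0)$ and equals $\ind_E(x+ae_i)$ on $(a_0,\infty)$. Hence
\[
\chi(x+ae_i)\ge\chi_\gamma(x)+\int_0^a\ind_E(x+re_i)\,dr .
\]
We conclude by taking the supremum over $\gamma$.
\end{proof}

When a unit vector $e$ is fixed, we write $\mu^y\triangleq(\Id+ye)\sharp\mu$ for $y\in\R$.

\begin{definition}\label{def:steep}
A function $G:\prd\to\R$ is \emph{steep} at $\nu$ if there is $\delta_0>0$ such that $G(\nu^b)-G(\nu^a)\le-2(b-a)$ whenever $0\le a\le b\le\delta_0$.
\end{definition}

The lower bound will rest on the following property of a function $G$ and a sequence $\{\mu_n\}_{n=1}^\infty\subset\prd$.
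\begin{enumerate}[label=(S)]
\item\label{cond:S} $G$ is continuous, takes values in $[-1/100,0]$, and is steep at $\mu_n^{j/n}$ for all $n\ge1$ and $j=0,\dots,n$.
\end{enumerate}

\begin{proposition}\label{prop:cost}
Let $D\subset\prd$ be bounded and not u.a.c. There are a coordinate vector $e$, a Lipschitz function $\psi:\rd\to[0,1/100]$ and measures $\mu_n\in D$ such that \ref{cond:S} holds for $G(m)\triangleq-\int\psi\,dm$.
\end{proposition}

\begin{proof}
Take $i$ and $\sigma$ from Lemma~\ref{lm:thin}, and let $e=e_i$. Choose $\mu_n\in D$ and open sets $E_n$ with
\[
\mu_n(E_n)>\sigma,\qquad w_i(E_n)\le\frac{\sigma}{200\,(n+1)\,2^n}.
\]
The open set $E\triangleq\bigcup_{n\ge1}\bigcup_{j=0}^n\big(E_n+\frac jne\big)$ has $w_i(E)\le\sigma/200$. Let $\chi$ be given by Lemma~\ref{lm:widthfn}, and put $\psi\triangleq2\chi/\sigma$. For $a\le b$, Fubini's theorem gives
\[
G(\mu_n^b)-G(\mu_n^a)\le-\frac2\sigma\int_a^b\mu_n^y(E)\,dy .
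\]
Since $E$ is open, the function $y\mapsto\mu_n^y(E)$ is lower semicontinuous. It exceeds $\sigma$ at $y=j/n$, and hence in a neighborhood of this point.
\end{proof}

\section{Controlled continuity equation}\label{sect:control}
A \emph{kernel problem} is a problem \eqref{eq:cost}, \eqref{eq:dyn} with data \eqref{eq:kernels} that satisfy the following conditions. We write $z=(x,y)\in\R^{2d}$.
\begin{enumerate}[label=(K\arabic*)]
\item\label{cond:K1} $U$ is a compact metric space. The functions $K$, $\ell$ and $g$ are continuous, and they are Lipschitz in $z$ with a constant $C_0$ independent of $(t,u)$.
\item\label{cond:K2} The maps $(t,u)\mapsto\nabla_zK(t,\cdot,u)$ and $(t,u)\mapsto\nabla_z\ell(t,\cdot,u)$ are continuous from $[0,T]\times U$ to $L^1_{\mathrm{loc}}(\R^{2d})$.
\end{enumerate}
Condition \ref{cond:K2} holds if $K$ and $\ell$ are finite sums of products $a(t,u)k(z)$, with $a$ continuous and $k$ Lipschitz. Such problems also satisfy the standing assumptions of \cite{AV}.

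Let $\mathcal U$ be the set of relaxed controls, that is, of measures $\xi(du|t)\,dt$ on $[0,T]\times U$, where each $\xi(\cdot|t)$ is a probability. It is compact and metrizable in the narrow topology. A relaxed control acts by averaging $f$ and $L$ over $u$. We denote its cost from the position $(s,\mu)$ by $J[s,\mu,\xi]$, use the same notation for ordinary controls, and put
\[
\Val(s,\mu)\triangleq\inf_{\xi\in\mathcal U}J[s,\mu,\xi].
\]

We describe motions by random variables. Let $\Omega=[0,1]$ with the Lebesgue measure, and let $\bX\triangleq L^1(\Omega;\rd)$. We use $L^1$ because bounded subsets of $\prd$ are relatively compact for the corresponding convergence. For $X\in\bX$, put $\hat X(\omega,\omega')\triangleq(X(\omega),X(\omega'))$ and
\begin{gather*}
\sF(t,X,u)(\omega)\triangleq\int_\Omega K(t,\hat X(\omega,\omega'),u)\,d\omega',\\
\sL(t,X,u)\triangleq\int_{\Omega^2}\ell(t,\hat X,u),\qquad \sG(X)\triangleq\int_{\Omega^2}g(\hat X).
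\end{gather*}
By \ref{cond:K1}, these maps are continuous and $2C_0$-Lipschitz in $X$. Thus the equation
\begin{equation}\label{eq:lift}
X_t=X+\int_s^t\!\int_U\sF(r,X_r,u)\,\xi(du|r)\,dr
\end{equation}
has a unique solution on the whole interval $[0,T]$. We put
\[
\sJ(s,X,\xi)\triangleq\int_s^T\!\!\int_U\sL(t,X_t,u)\,\xi(du|t)\,dt+\sG(X_T).
\]
If $X$ has law $\mu$, then the law $m_t$ of $X_t$ is the solution of the continuity equation \cite[Chapter 8]{AGS}, and $\sJ(s,X,\xi)=J[s,\mu,\xi]$. We apply Lemma~\ref{lm:stab} in $\bX\times\R$, with the running cost as the last coordinate. It shows that $\sJ$ is continuous. In particular, optimal relaxed controls exist.

We have $X_t=\Phi^{s,t}(X)$, where $\Phi^{s,t}$ is the flow of the $C_0$-Lipschitz field $\int_Uf(r,\cdot,m_r,u)\,\xi(du|r)$. Gronwall's inequality gives
\begin{equation}\label{eq:flow}
\Lip\big((\Phi^{s,t})^{-1}\big)\le\exp(C_0T),\qquad \Lip(\Phi^{s,t}-\Id)\le\exp(C_0|t-s|)-1 .
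\end{equation}
Since $K$ has linear growth, it also bounds the second moment of $m_t$ in terms of that of $\mu$. Hence the measures reachable from a bounded u.a.c.\ set form a bounded u.a.c.\ set.

A \emph{strategy} is any map $\fu:[0,T]\times\prd\to U$. Let $s<T$, and let $\Delta=\{s=s_0<\dots<s_N=T\}$ be a partition with largest step $|\Delta|$. The motion generated by $\fu$ and $\Delta$ from $(s,\mu)$ uses the constant control $\fu[s_i,m_{s_i}]$ on $[s_i,s_{i+1})$. If $u(\cdot)$ is the resulting control, we put
\[
\Loss[s,\mu,\fu,\Delta]\triangleq J[s,\mu,u(\cdot)]-\Val(s,\mu)\ge0 .
\]

\begin{definition}
A strategy $\fu$ is \emph{optimal at} $(s,\mu)$ if $\Loss[s,\mu,\fu,\Delta]\to0$ as $|\Delta|\to0$. It is \emph{optimal on} $D\subset\prd$ if it is optimal at every point of $[0,T)\times D$. It is \emph{uniformly optimal on} $D$ if the convergence is uniform over $[0,T)\times D$.
\end{definition}

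\section{Optimal feedback strategy for absolutely continuous measures}\label{sect:exist}
In this section a kernel problem is fixed.

\subsection{Derivative of the cost}
If $X\in\bX$ has an absolutely continuous law, then so does $\hat X$. By Rademacher's theorem and dominated convergence, $\sF(t,\cdot,u)$ then has at $X$ the G\^ateaux derivative
\[
\big(\sF'(t,X,u)Z\big)(\omega)=\int_\Omega\nabla_zK(t,\hat X(\omega,\omega'),u)\,\hat Z(\omega,\omega')\,d\omega',\qquad Z\in\bX .
\]
Its norm is at most $2C_0$. The derivatives $\sL'$ and $\sG'$ are obtained in the same way.

\begin{lemma}\label{lm:comp}
Let $X_n\to X$ in $\bX$, let the laws of $X_n$ form a u.a.c.\ set, and let $(t_n,u_n)\to(t,u)$. Then the law of $X$ is absolutely continuous, and $\sF'(t_n,X_n,u_n)Z\to\sF'(t,X,u)Z$ for every $Z\in\bX$. The same holds for $\sL'$ and $\sG'$.
\end{lemma}

\begin{proof}
The laws of $X_n$ and $X$ together form a tight u.a.c.\ set. If $\rho$ is the density of one of them, then $\lambda\{\rho>N\}\le1/N$. Hence $\int_{\{\rho>N\}}\rho\,d\lambda\to0$ as $N\to\infty$, uniformly over these densities. It follows that, for every $\varepsilon>0$, there are $N$ and a ball $B\subset\R^{2d}$ such that
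\begin{equation}\label{eq:L1}
\int_{\Omega^2}|A(W)|\le N^2\|A\|_{L^1(B)}+\varepsilon\|A\|_\infty
\end{equation}
for every bounded Borel function $A$ and every $W\in\{\hat X,\hat X_1,\hat X_2,\dots\}$.

Put $A_n\triangleq\nabla_zK(t_n,\cdot,u_n)$ and $A\triangleq\nabla_zK(t,\cdot,u)$. Choose a continuous $\tilde A$ with $\|\tilde A\|_\infty\le C_0$ and $N^2\|A-\tilde A\|_{L^1(B)}\le\varepsilon$. Write
\[
A_n(\hat X_n)-A(\hat X)=(A_n-\tilde A)(\hat X_n)+\big(\tilde A(\hat X_n)-\tilde A(\hat X)\big)+(\tilde A-A)(\hat X).
\]
The middle term tends to zero in $L^1(\Omega^2)$. By \eqref{eq:L1} and \ref{cond:K2}, the upper limit of the $L^1$-norm of each of the other two terms is at most $(1+2C_0)\varepsilon$. So $A_n(\hat X_n)\to A(\hat X)$ in measure. These functions are uniformly bounded and $\hat Z$ is integrable, which gives the claim for $\sF'$. The same argument applies to $\ell$ and $g$.
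\end{proof}

\begin{proposition}\label{prop:deriv}
If $X$ has an absolutely continuous law, then $\sJ(s,\cdot,\xi)$ has at $X$ a G\^ateaux derivative $\sJ'(s,X,\xi)$, which is a bounded linear functional on $\bX$. If $(s_n,X_n,\xi_n,Z_n)\to(s,X,\xi,Z)$ and the laws of $X_n$ form a u.a.c.\ set, then
\[
\sJ'(s_n,X_n,\xi_n)Z_n\to\sJ'(s,X,\xi)Z .
\]
\end{proposition}

\begin{proof}
Let $X_t$ solve \eqref{eq:lift}. By \eqref{eq:flow}, the laws of $X_t$, $t\in[0,T]$, form a u.a.c.\ set. By Lemma~\ref{lm:comp}, the map $(t,Z,u)\mapsto\sF'(t,X_t,u)Z$ is continuous. So the linear equation
\[
Z_t=Z+\int_s^t\!\int_U\sF'(r,X_r,u)Z_r\,\xi(du|r)\,dr
\]
has a unique solution.

Let $X^\vartheta_t$ solve \eqref{eq:lift} with the initial value $X+\vartheta Z$, and put $R_t\triangleq\vartheta^{-1}(X^\vartheta_t-X_t)-Z_t$. For $t\ge s$,
\[
\begin{split}
\|R_t\|\le{}&2C_0\int_s^t\|R_r\|\,dr\\
&+\int_s^T\!\!\int_U\Big\|\frac{\sF(r,X_r+\vartheta Z_r,u)-\sF(r,X_r,u)}{\vartheta}-\sF'(r,X_r,u)Z_r\Big\|\,\xi(du|r)\,dr .
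\end{split}
\]
The last integrand is bounded and tends to zero at each $(r,u)$ as $\vartheta\to0$. By Gronwall's inequality, $R_t\to0$ uniformly on $[s,T]$. Since $\sL$ and $\sG$ are Lipschitz in $X$, the derivative exists and equals
\[
\sJ'(s,X,\xi)Z=\int_s^T\!\!\int_U\sL'(t,X_t,u)Z_t\,\xi(du|t)\,dt+\sG'(X_T)Z_T .
\]

For the second assertion, let $X^n_t$ be the solution of \eqref{eq:lift} with the data $(s_n,X_n,\xi_n)$. By Lemma~\ref{lm:stab}, $X^n_t\to X_t$ uniformly in $t$. The laws of all the $X^n_t$ form a u.a.c.\ set. By Lemma~\ref{lm:comp}, the fields
\[
B_n(t,(Z,c),u)\triangleq\big(\sF'(t,X^n_t,u)Z,\ \sL'(t,X^n_t,u)Z\big)
\]
on $\bX\times\R$ and the analogous field along $X_t$ satisfy the assumptions of Lemma~\ref{lm:stab}. Hence the solutions of the linear equations converge, and so do the integral terms in the formula for $\sJ'$. The terminal terms converge by Lemma~\ref{lm:comp}.
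\end{proof}

\subsection{The strategy}
For each $s\in[0,T]$ and each absolutely continuous $\mu\in\prd$, choose an optimal relaxed control $\xi[s,\mu]$. By Proposition~\ref{prop:deriv}, there is $p[s,\mu]\in L^2(\mu;\rd)$ such that, for all $v\in L^2(\mu;\rd)$ and every $X$ with law $\mu$,
\[
\langle p[s,\mu],v\rangle_\mu=\frac{d}{d\vartheta}\Big|_{\vartheta=0}J\big[s,(\Id+\vartheta v)\sharp\mu,\xi[s,\mu]\big]=\sJ'(s,X,\xi[s,\mu])\,v(X).
\]
The function $J[s,\cdot,\xi[s,\mu]]$ touches $\Val(s,\cdot)$ from above at $\mu$. Thus $p[s,\mu]$ is a directional supergradient of $\Val(s,\cdot)$. Choose
\begin{equation}\label{eq:strategy}
\fu^*[s,\mu]\in\operatorname*{Argmin}_{u\in U}\Big[\langle p[s,\mu],f(s,\cdot,\mu,u)\rangle_\mu+L(s,\mu,u)\Big].
\end{equation}
At all other measures, define $\fu^*$ arbitrarily.

\begin{lemma}\label{lm:step}
Let $D\subset\prd$ be bounded and u.a.c., and let $\kappa>0$. There is $\alpha>0$ with the following property. If $\mu\in D$, $0<\tau\le\alpha$, $s+\tau\le T$, and $m_\cdot$ is the motion from $(s,\mu)$ under the constant control $u=\fu^*[s,\mu]$, then
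\begin{equation}\label{eq:step}
\Val(s+\tau,m_{s+\tau})+\int_s^{s+\tau}L(t,m_t,u)\,dt-\Val(s,\mu)\le\kappa\tau .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:step} fails for $(s_n,\mu_n,\tau_n)$, where $\mu_n\in D$ and $\tau_n\to0$. Put
\[
u_n\triangleq\fu^*[s_n,\mu_n],\qquad \xi_n\triangleq\xi[s_n,\mu_n],\qquad
\zeta_n\triangleq\frac1{\tau_n}\int_{s_n}^{s_n+\tau_n}\xi_n(\cdot|t)\,dt .
\]
After passing to a subsequence, $(s_n,u_n,\xi_n,\zeta_n)\to(s,u,\xi,\zeta)$ and $\mu_n$ converges narrowly. By Skorokhod's representation theorem, there are $X_n$ with laws $\mu_n$ that converge almost everywhere to some $X$. They are bounded in $L^2$, so $X_n\to X$ in $\bX$. Put
\[
Z\triangleq\sF(s,X,u)-\int_U\sF(s,X,u')\,\zeta(du'),\qquad
c\triangleq\sL(s,X,u)-\int_U\sL(s,X,u')\,\zeta(du').
\]
Since $U$ is compact, $\sF$ and $\sL$ are continuous at $(s,X)$ uniformly in the control.

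By \eqref{eq:strategy}, the control $u_n$ minimizes
\[
u'\mapsto\sJ'(s_n,X_n,\xi_n)\sF(s_n,X_n,u')+\sL(s_n,X_n,u').
\]
We compare the minimum with the average over $\zeta_n$ and pass to the limit by Proposition~\ref{prop:deriv}. This gives
\begin{equation}\label{eq:nonpos}
\sJ'(s,X,\xi)Z+c\le0 .
\end{equation}

Let $Y^1_n$ and $Y^0_n$ be the states reached at time $s_n+\tau_n$ from $(s_n,X_n)$ under $u_n$ and $\xi_n$, respectively. Both trajectories stay within $O(\tau_n)$ of $X_n$ on $[s_n,s_n+\tau_n]$. Hence $Z_n\triangleq(Y^1_n-Y^0_n)/\tau_n\to Z$, and the two running costs over this interval differ by $\tau_n(c+o(1))$.

The control $\xi_n$ is optimal at $(s_n,\mu_n)$, and it may also be used from $(s_n+\tau_n,Y^1_n)$. So the failure of \eqref{eq:step} implies
\begin{equation}\label{eq:excess}
\kappa\tau_n<\sJ(s_n+\tau_n,Y^1_n,\xi_n)-\sJ(s_n+\tau_n,Y^0_n,\xi_n)+\tau_n(c+o(1)).
\end{equation}
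By \eqref{eq:flow}, for large $n$ each point of the segment $[Y^0_n,Y^1_n]$ has the form $\Phi(X_n)$ with $\Lip(\Phi-\Id)\le1/2$. Such a map $\Phi$ is a bijection with a $2$-Lipschitz inverse. Thus the laws of all points of these segments form a u.a.c.\ set.

By Proposition~\ref{prop:deriv} and the mean value theorem, the difference of the two values of $\sJ$ in \eqref{eq:excess} equals $\tau_n\sJ'(s_n+\tau_n,Y_n,\xi_n)Z_n$ for some $Y_n\in[Y^0_n,Y^1_n]$. Clearly $Y_n\to X$. We divide by $\tau_n$ and apply Proposition~\ref{prop:deriv} again. The result is $\kappa\le\sJ'(s,X,\xi)Z+c$, which contradicts \eqref{eq:nonpos}.
\end{proof}

\begin{theorem}\label{th:exist}
In every kernel problem, the strategy $\fu^*$ is uniformly optimal on each bounded u.a.c.\ subset of $\prd$. In particular, it is optimal at every position $(s,\mu)$ with $s<T$ and absolutely continuous $\mu\in\prd$.
\end{theorem}

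\begin{proof}
Let $D_0$ be bounded and u.a.c. The set $D$ of all measures reachable from $[0,T]\times D_0$ is also bounded and u.a.c. Given $\kappa>0$, take $\alpha$ from Lemma~\ref{lm:step} for this set $D$. Let $\mu\in D_0$ and $|\Delta|\le\alpha$. We sum \eqref{eq:step} over the steps of $\Delta$ and use $\Val(T,\cdot)=G$. This gives $\Loss[s,\mu,\fu^*,\Delta]\le\kappa T$.
\end{proof}

\begin{remark}
Suppose that the gradients of $K$, $\ell$ and $g$ in $z$ exist everywhere and are jointly continuous. Then the derivatives $\sF'$, $\sL'$, $\sG'$ exist at every $X$, and the convergence in Lemma~\ref{lm:comp} requires no assumption on the laws. In this case \eqref{eq:strategy} makes sense at every measure, and the same proof gives uniform optimality on every bounded set. So the function $\psi$ in the examples below cannot be of class $C^1$.
\end{remark}

\section{Lower bound of the loss}\label{sect:lower}
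Fix a unit vector $e$ and a continuous function $G:\prd\to[-1/100,0]$. We consider the problem with
\begin{equation}\label{eq:model}
T=1,\qquad U=\{0,1\}\ \text{ or }\ U=[0,1],\qquad f(t,x,m,u)=ue,\qquad L(t,m,u)=tu .
\end{equation}
If $G(m)=-\int\psi\,dm$ with Lipschitz $\psi$, this is a kernel problem. The cost of a control is
\[
J[s,\nu,u(\cdot)]=\int_s^1tu(t)\,dt+G(\nu^a),\qquad a=\int_s^1u(t)\,dt .
\]
The zero control shows that $\Val\le0$. Therefore
\begin{equation}\label{eq:long}
J[s,\nu,u(\cdot)]-\Val(s,\nu)\ge\int_s^1tu(t)\,dt-\frac1{100}\ge\frac{a^2}2-\frac1{100}.
\end{equation}
Thus a long move is never optimal. The next lemma says that, where $G$ is steep, a short move must be made at once.

\begin{lemma}\label{lm:go}
Let $s<1$, and let $G$ be steep at $\nu$. Then, for all sufficiently small $\delta>0$ and every control $u(\cdot)$,
\[
J[s,\nu,u(\cdot)]-\Val(s,\nu)\ge\frac12\Big(\int_s^{s+\delta}(1-u(t))\,dt\Big)^2 .
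\]
\end{lemma}

\begin{proof}
Let $\delta\le\min\{\delta_0,1-s\}$, with $\delta_0$ from Definition~\ref{def:steep}. For $r\in[0,1-s]$, let $I(r)$ be the cost of the control $\ind_{[s,s+r]}$. Then $I(r)\ge\Val(s,\nu)$. Put
\[
a\triangleq\int_s^1u\,dt,\qquad b\triangleq\int_s^{s+a}(1-u)\,dt,\qquad c\triangleq\max\{\delta-a,0\}.
\]
Since $0\le u\le1$,
\[
J[s,\nu,u(\cdot)]-I(a)=\int_s^1(t-s-a)\big(u-\ind_{[s,s+a]}\big)dt\ge\int_s^{s+a}(s+a-t)(1-u)\,dt\ge\frac{b^2}2 .
\]
If $a<\delta$, steepness gives $I(a)-I(\delta)\ge2c-c=c$. So $I(a)-\Val(s,\nu)\ge c$ in all cases. As $b+c\le1$, we obtain
\[
J[s,\nu,u(\cdot)]-\Val(s,\nu)\ge\frac{b^2}2+c\ge\frac{(b+c)^2}2 .
\]
Finally, $\int_s^{s+\delta}(1-u)\,dt\le b+c$.
\end{proof}

A relaxed control enters \eqref{eq:model} only through its mean, and the inequality $J\ge I(a)$ applies to this mean. Hence every position has an optimal ordinary control with at most one switch. The obstruction below is therefore not caused by relaxation.

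\begin{theorem}\label{th:lower}
Let $G$ and $\{\mu_n\}$ satisfy \ref{cond:S}, and put $D_*\triangleq\{\mu_n^y:\ n\ge1,\ y\in[0,1]\}$. Let $\fu$ be any strategy in problem \eqref{eq:model}.
\begin{enumerate}[label=(\alph*)]
\item If $\fu$ is optimal on $D_*$, then for every $n$ divisible by $3$ there is a partition $\Delta_n$ of $[0,1]$ with
\[
|\Delta_n|\le\frac2n,\qquad \Loss[0,\mu_n,\fu,\Delta_n]\ge\frac1{25}.
\]
Consequently, no strategy is uniformly optimal on $D_*$. If $\mu_n$ does not depend on $n$, no strategy is optimal on $D_*$.
\item Let $U=\{0,1\}$. There are $s<1$, measures $\nu_k\in D_*$ and partitions $\Delta_k$ of $[s,1]$ such that $|\Delta_k|\to0$, the ratio of the longest to the shortest step of $\Delta_k$ tends to $1$, and
\[
\liminf_{k\to\infty}\Loss[s,\nu_k,\fu,\Delta_k]>0 .
\]
If $\mu_n$ does not depend on $n$, then $\nu_k$ can be chosen independent of $k$.
\end{enumerate}
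\end{theorem}

\begin{proof}
(a) We build the partition in $n/3$ cycles, starting from $(0,\mu_n)$. Suppose that $j<n/3$ cycles have been completed, the last node is $s\le3j/n$, and the current measure is $\nu=\mu_n^{j/n}$. Then $s<1$, and $G$ is steep at $\nu$.

Take $\delta\le1/n$ as in Lemma~\ref{lm:go}. Since $\fu$ is optimal at $(s,\nu)$, there is a partition $\Delta'$ of $[s,1]$ with $\Loss[s,\nu,\fu,\Delta']<\delta^2/8$. By Lemma~\ref{lm:go}, the control it generates satisfies $\int_s^{s+\delta}(1-u)\,dt<\delta/2$. So there is a node $s'\in[s,s+\delta)$ of $\Delta'$ at which the strategy returns a value $u'>1/2$.

Append to our partition the nodes of $\Delta'$ up to $s'$. The strategy depends only on the current position, so it returns the same values at these nodes as it does along $\Delta'$. At time $s'$ the measure is $\nu^y$ with $0\le y<1/n$. Place the next node at
\[
s''\triangleq s'+\frac{1/n-y}{u'}<s'+\frac2n .
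\]
At time $s''$ the measure is $\mu_n^{(j+1)/n}$, and $s''<s+3/n$. This completes the cycle. All its steps are shorter than $2/n$.

After $n/3$ cycles the time is less than $1$, and the measure has been translated by $1/3$. Complete the partition with arbitrary steps of length at most $2/n$. By \eqref{eq:long}, the loss is at least $1/18-1/100>1/25$.

(b) For $n\ge1$ and $0\le j\le n$, put
\[
A_{n,j}\triangleq\{t\in[0,1]:\ \fu[t,\mu_n^{j/n}]=0\}.
\]

First, suppose that some $A_{n,j}$ is dense in an open interval $O\subset(0,1)$. Put $\nu\triangleq\mu_n^{j/n}$ and take $s\in A_{n,j}\cap O$. Choose $\delta$ as in Lemma~\ref{lm:go} with $[s,s+2\delta]\subset O$. Divide $[s,1]$ into $k$ equal parts, and move each node lying in $(s,s+2\delta)$ by less than $k^{-2}$ to a point of $A_{n,j}$. For large $k$, this gives partitions $\Delta_k$ of the required kind. The motion from $(s,\nu)$ uses the zero control on $[s,s+\delta]$. By Lemma~\ref{lm:go}, its loss is at least $\delta^2/2$.

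Otherwise, all the sets $A_{n,j}$ are nowhere dense. By Baire's theorem, there is $s\in(0,1/2)$ such that $s+j/n\notin A_{n,j}$ for all $n$ and $j$. By Dirichlet's approximation theorem, there are integers $n_k\to\infty$ and $N_k$ with $n_k(1-s)-N_k\to0$. Let $\Delta_k$ consist of the nodes $s+j/n_k$, $0\le j<N_k$, and the node $1$. All its steps equal $(1+o(1))/n_k$. By induction on $j$, the motion from $(s,\mu_{n_k})$ is at $\mu_{n_k}^{j/n_k}$ at the node $s+j/n_k$, and the strategy returns $1$ there. Thus the control equals $1$ on $[s,1)$. By \eqref{eq:long}, the loss is at least $3/8-1/100$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $D\subset\prd$.
\begin{enumerate}[label=(\roman*)]
\item Assume that $D$ is bounded. Every kernel problem has a strategy that is uniformly optimal on $D^+$ if and only if $D$ is uniformly absolutely continuous.
\item Every kernel problem has a strategy that is optimal on $D^+$ if and only if every element of $D$ is absolutely continuous.
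\end{enumerate}
In both statements, necessity is witnessed by problem \eqref{eq:model}, with either control set and with $G(m)=-\int\psi\,dm$ for a bounded Lipschitz function $\psi$.
\end{theorem}

\begin{proof}
Boundedness, uniform absolute continuity and absolute continuity of all elements each pass from $D$ to $D^+$. So sufficiency follows from Theorem~\ref{th:exist}.

Let $D$ be bounded and not u.a.c. Proposition~\ref{prop:cost} provides $e$, $\psi$ and $\mu_n\in D$ satisfying \ref{cond:S}. Since $D_*\subset D^+$, Theorem~\ref{th:lower}(a) shows that no strategy is uniformly optimal on $D^+$.

Finally, let $\mu\in D$ fail to be absolutely continuous. We apply Proposition~\ref{prop:cost} to $\{\mu\}$. Then $\mu_n=\mu$ for all $n$, and Theorem~\ref{th:lower}(a) shows that no strategy is optimal on $D^+$.
\end{proof}

Theorem~\ref{th:lower} also shows that Theorem~\ref{th:exist} needs both the Lipschitz continuity of $g$ and the integral form of $G$.

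\begin{proposition}\label{prop:sharp}
In each of the following cases, problem \eqref{eq:model} has no strategy that is optimal on $\{\mu^y:\ y\in[0,1]\}$.
\begin{enumerate}[label=(\roman*)]
\item A nondecreasing modulus $\varpi$ with $\varpi(r)/r\to\infty$ as $r\downarrow0$ is given. Here $d=1$, $e=1$, $\mu$ is a suitable absolutely continuous probability on $[0,1]$, and $G(m)=-\int\psi\,dm$ for a suitable $\psi$ with $|\psi(x)-\psi(x')|\le\varpi(|x-x'|)$.
\item A measure $\mu\in\prd$ is given. Here $e$ is a suitable coordinate vector, and $G$ is a suitable $W_2$-Lipschitz function.
\end{enumerate}
\end{proposition}

\begin{proof}
By Theorem~\ref{th:lower}(a), it suffices to verify \ref{cond:S} with $\mu_n=\mu$ for all $n$.

(i) Let $\{q_k\}_{k\ge1}$ enumerate the rationals in $[0,1]$. Choose $r_k\in(0,1]$ so small that
\[
2^{k+1}\min\{r,3r_k\}\le2^{-k}\min\{\varpi(r),1/100\}\qquad\text{for all }r\ge0 .
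\]
Let $\mu$ have the density $\sum_k2^{-k}r_k^{-1}\ind_{[0,r_k]}$, and put
\[
\psi(x)\triangleq\sum_{k\ge1}2^{k+1}\lambda\big((-\infty,x]\cap[q_k,q_k+3r_k]\big).
\]
Then $0\le\psi\le1/100$, and $\psi$ has the modulus $\varpi$. All terms of the series are nondecreasing. For $y\in[q_k,q_k+r_k]$, the $k$-th terms of $\psi$ and $\mu$ contribute the slope $2^{k+1}2^{-k}=2$ to the function $y\mapsto\int\psi\,d\mu^y$. Thus $G$ is steep at $\mu^{q_k}$.

(ii) Let $\bar x$ be the mean of $\mu$. Apply Proposition~\ref{prop:cost} to the Dirac measure at $\bar x$ to obtain $e$ and $\psi$. The function $G(m)\triangleq-\psi\big(\int x\,m(dx)\big)$ is $W_2$-Lipschitz, and $G(\mu^y)=-\psi(\bar x+ye)$. Hence \ref{cond:S} holds.
\end{proof}

\begin{remark}
The necessity proofs use the translates of $D$, and we make no claim of necessity for optimality on $D$ alone. We do not know whether \ref{cond:K2} can be dropped from Theorem~\ref{th:exist}, or whether Theorem~\ref{th:lower}(b) holds for $U=[0,1]$.
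\end{remark}

\appendix
\section{Stability of trajectories}

\begin{lemma}\label{lm:stab}
Let $\mathbb Y$ be a Banach space. Let $B_n,B:[0,T]\times\mathbb Y\times U\to\mathbb Y$ be continuous, and Lipschitz in the second variable with a common constant. Assume that $B_n(t_n,y,u_n)\to B(t,y,u)$ for every $y\in\mathbb Y$ whenever $(t_n,u_n)\to(t,u)$. Let $(s_n,\bar y_n,\xi_n)\to(s,\bar y,\xi)$ in $[0,T]\times\mathbb Y\times\mathcal U$. Then the solutions of
\[
y^n_t=\bar y_n+\int_{s_n}^t\!\int_UB_n(r,y^n_r,u)\,\xi_n(du|r)\,dr
\]
converge uniformly on $[0,T]$ to the solution $y_t$ of the same equation with the data $(B,s,\bar y,\xi)$.
\end{lemma}

\begin{proof}
Put $b_n(r,u)\triangleq B_n(r,y_r,u)$ and $b(r,u)\triangleq B(r,y_r,u)$. The assumptions give $b_n(r_n,u_n)\to b(r,u)$ whenever $(r_n,u_n)\to(r,u)$. Since $[0,T]\times U$ is compact and $b$ is continuous, $b_n\to b$ uniformly.

Next, uniformly in $t$,
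\[
\int_0^t\!\int_Ub(r,u)\,\xi_n(du|r)\,dr\to\int_0^t\!\int_Ub(r,u)\,\xi(du|r)\,dr .
\]
Indeed, by a partition of unity, $b$ is a uniform limit of finite sums of continuous scalar functions multiplied by fixed vectors. For a scalar function, the integrals converge at each $t$ because $\xi(\{t\}\times U)=0$. The convergence is uniform because they are Lipschitz in $t$ with a common constant.

Together with $\bar y_n-y_{s_n}\to0$, these two facts show that
\[
y^n_t-y_t=\int_{s_n}^t\!\int_U\big[B_n(r,y^n_r,u)-B_n(r,y_r,u)\big]\,\xi_n(du|r)\,dr+o(1)
\]
uniformly in $t$. Gronwall's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACP} G.~Alberti, M.~Cs\"ornyei, D.~Preiss. Differentiability of Lipschitz functions, structure of null sets, and other problems. \emph{Proc. Int. Congress of Mathematicians} (Hyderabad, 2010), vol.~III, 1379--1394.
\bibitem{AM} G.~Alberti, A.~Marchese. On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. \emph{Geom. Funct. Anal.} 26 (2016), 1--66.
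\bibitem{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem{AV} Yu.~Averboukh, A.~Volkov. Upper and lower bounds of the value function for optimal control in the Wasserstein space. arXiv:2504.18232, 2025.
\bibitem{BO} D.~Bate, T.~Orponen. Quantitative absolute continuity of planar measures with two independent Alberti representations. \emph{Calc. Var. Partial Differential Equations} 59 (2020).
\bibitem{BCT} J.~Bennett, A.~Carbery, T.~Tao. On the multilinear restriction and Kakeya conjectures. \emph{Acta Math.} 196 (2006), 261--302.
\bibitem{Ber} L.~D.~Berkovitz. Optimal feedback controls. \emph{SIAM J. Control Optim.} 27 (1989), 991--1006.
\bibitem{BF1} B.~Bonnet, H.~Frankowska. Semiconcavity and sensitivity analysis in mean-field optimal control and applications. \emph{J. Math. Pures Appl.} 157 (2022), 282--345.
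\bibitem{BF2} B.~Bonnet, H.~Frankowska. On the properties of the value function associated to a mean-field optimal control problem of Bolza type. arXiv:2107.13912, 2021.
\bibitem{BP} A.~Bressan, F.~S.~Priuli. Nearly optimal patchy feedbacks for minimization problems with free terminal time. arXiv:0708.3897, 2007.
\bibitem{CF} P.~Cannarsa, H.~Frankowska. Some characterizations of optimal trajectories in control theory. \emph{SIAM J. Control Optim.} 29 (1991), 1322--1347.
\bibitem{CLS} F.~H.~Clarke, Yu.~S.~Ledyaev, A.~I.~Subbotin. The synthesis of universal feedback pursuit strategies in differential games. \emph{SIAM J. Control Optim.} 35 (1997), 552--561.
\bibitem{DPR} G.~De Philippis, F.~Rindler. On the structure of $\mathscr A$-free measures and applications. \emph{Ann. of Math.} 184 (2016), 1017--1039.
\bibitem{KS} N.~N.~Krasovskii, A.~I.~Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
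\bibitem{LBL} C.~Le Bris, P.-L.~Lions. Renormalized solutions of some transport equations with partially $W^{1,1}$ velocities and applications. \emph{Ann. Mat. Pura Appl.} 183 (2004), 97--130.
\bibitem{NS} S.~Nobakhtian, R.~J.~Stern. Universal near-optimal feedbacks. \emph{J. Optim. Theory Appl.} 107 (2000), 89--122.
\bibitem{Rai} J.~Rainwater. A note on the preceding paper. \emph{Duke Math. J.} 36 (1969), 799--800.
\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8 (1958), 171--176.
\bibitem{Sub83} N.~N.~Subbotina. Universal optimal strategies in positional differential games. \emph{Differ. Uravn.} 19 (1983), no.~11, 1890--1896.
\bibitem{Sub06} N.~N.~Subbotina. The method of characteristics for Hamilton--Jacobi equations and applications to dynamical optimization. \emph{J. Math. Sci.} 135 (2006), 2955--3091.
\end{thebibliography}

\end{document}
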